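# The Dimension Limit of Least Product Relative Error Estimation under Lognormal Errors

Claude

*Autonomous unpublished manuscript*

We determine how many covariates the least product relative error estimator can handle in a multiplicative regression model with a fixed design. For independent lognormal errors with any log-variance $\sigma^2>0$, the critical dimension over balanced designs is $n\exp\{-(1+o(1))\sigma\sqrt{2\log n}\}$. Below it, all contrasts are asymptotically normal, the plug-in variance is consistent, and the criterion-based test has its usual limit. Above it, we construct designs with vanishing leverage on which a standardized contrast and the test statistic diverge, although least squares on the logarithmic scale is exactly normal. The analogous threshold holds for symmetric log-errors with tails $\exp\{-(\gamma+o(1))t^\kappa\}$, $1<\kappa<3$.

## 1 Introduction

Positive responses are often described by the model
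$$Y_i=\exp(X_i^\top\beta)\epsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$
with $p$ covariates and positive errors. It can be fitted by least squares (LS) on $\log Y_i$, or by a criterion built from relative errors (Park & Stefanski, 1998; Chen et al., 2010). Chen, Lin, Wang & Ying (2013), hereafter CLWY, introduced the least product relative error (LPRE) criterion
$${\rm LPRE}_n(\beta)=2\sum_{i=1}^n\{\cosh(\log Y_i-X_i^\top\beta)-1\}.\tag{1.2}$$
For fixed $p$ and random covariates, they obtained asymptotic normality, a plug-in variance estimator and a chi-squared test. They put LPRE forward as the counterpart of LS among relative error criteria.

One strength of LS is that it needs almost nothing from the design. Its contrasts are asymptotically normal whenever the largest leverage $h$ tends to zero, whatever $p$ is (Huber, 1973). Huber (1981, Chapter 7) suggested that this might extend to robust M-estimators under symmetry.

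The published results need more. Following Yohai & Maronna (1979) and Portnoy (1985), Mammen (1989) obtained an expansion for robust M-estimators under $hn^{1/3}(\log n)^{2/3}\to0$, without assuming symmetry. The general theory of Gauss & Nagler (2024) gives normality in linear models under $p^2\log n/n\to0$. Lei, Bickel & El Karoui (2018) allow $p$ proportional to $n$, but they bound the curvature of the loss, which excludes (1.2), and restrict the design beyond its leverages. Their counterexample has groups of bounded size, so its leverage does not vanish. Hao, Lin & Zhao (2016) study variable selection by relative errors with a diverging number of covariates. None of these works gives the limit for LPRE.

This paper finds that limit in the standard case $\log\epsilon_i\sim N(0,\sigma^2)$. Call a sequence of fixed designs *balanced* if $h=O(p/n)$, and let
$$p\sim n\exp\{-\alpha\sigma\sqrt{2\log n}\}.$$
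If $\alpha>1$, the conclusions of CLWY hold on all balanced designs. If $0<\alpha<1$, there are balanced designs on which a contrast is not even bounded in probability on the scale of its nominal standard error. This happens for every $\sigma>0$, however small. Thus vanishing leverage does not suffice for LPRE, even though the errors are symmetric on the log scale and have all moments.

The counterexample is the main contribution. The largest error is only $n^{o(1)}$, and it sits among almost $n$ observations. We build a design that carries it through order $\sqrt{\log n}$ layers of parameters to one prescribed residual, nearly undiminished and wherever it occurs. The parameters are indexed by partial words, so the signal travels along many routes at once, while each wrong turn receives only a small share of it.

Section 2 treats estimation and testing below the limit. Section 3 gives the construction and the resulting threshold. Section 4 discusses what remains open.

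## 2 Least product relative error with many covariates

Let $\mathbf X$ be a nonrandom $n\times p$ design matrix of full rank. Write $\mathcal V$ for its column space, $H$ for its hat matrix and $h=\max_iH_{ii}$. Put $\xi_i=\log\epsilon_i$. Scalar functions act on vectors coordinatewise, and $\mathbf 1_j$ is the $j$th coordinate vector.

Let $\hat\beta_n$ minimize (1.2), and let $\beta_0$ be the true parameter. Then $\hat u=\mathbf X(\hat\beta_n-\beta_0)$ minimizes $\sum_i\cosh(\xi_i-u_i)$ over $u\in\mathcal V$. It is an odd function of $\xi$, and the residual vector $r=\xi-\hat u$ satisfies $\sinh r\perp\mathcal V$.

For a nonzero vector $a=a_n$, the standardized error of the contrast $a^\top\beta$ is
$$Z_n=\frac{a^\top(\hat\beta_n-\beta_0)}{\{a^\top(\mathbf X^\top\mathbf X)^{-1}a\}^{1/2}}=v^\top\hat u,$$
where $v\in\mathcal V$ is a nonrandom unit vector. For LS the same ratio is $v^\top\xi$.

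We use three elementary facts. First, $\|x\|_\infty\le h^{1/2}\|x\|$ for $x\in\mathcal V$. Second,
$$\cosh(x+d)\le e^{|d|}\cosh x,\qquad|\sinh(x+d)-\sinh x|\le(e^{|d|}-1)\cosh x.\tag{2.1}$$
Third, let $G$ be diagonal with entries at least 1, and let $v\in\mathcal V$. Then $HGy=v$ has a unique solution $y\in\mathcal V$, and
$$\|y\|^2\le y^\top Gy=v^\top y\le\|v\|^2.\tag{2.2}$$

### 2.1 Estimation

We work under two conditions.

Condition C1. The errors are independent copies of a nondegenerate $\epsilon$, with $E(\epsilon^2)<\infty$ and $1/\epsilon$ distributed as $\epsilon$.

Condition C2. For some $W_n\ge\log n$, $\ nP(\cosh\xi_1>W_n)\to0$ and $hW_n\log n\to0$.

Condition C1 says that $\xi_1$ is symmetric. It implies the identifying condition $E(\epsilon)=E(1/\epsilon)$ of CLWY, and it holds for four of the five error laws in their simulations. Condition C2 asks the leverage to be small compared with the reciprocal of the largest error. Nothing else is assumed about the design.

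Define $w=E\cosh\xi_1=E(\epsilon)$ and $\tau^2=E(\sinh^2\xi_1)/w^2$. For lognormal errors, $\tau^2=\sinh(\sigma^2)$. The plug-in covariance estimator of CLWY is
$$\hat\Sigma=\Big(\sum_iX_iX_i^\top\cosh r_i\Big)^{-1}\Big(\sum_iX_iX_i^\top\sinh^2r_i\Big)\Big(\sum_iX_iX_i^\top\cosh r_i\Big)^{-1}.$$

**Theorem 1.** *Under Conditions C1 and C2, $\|\hat u\|_\infty\to0$ in probability. For every sequence of contrasts, $Z_n\to N(0,\tau^2)$ in distribution, and $a^\top\hat\Sigma a/a^\top(\mathbf X^\top\mathbf X)^{-1}a\to\tau^2$ in probability.*

*Remark 1.* For the density proportional to $x^{-1}\exp(-x-1/x)$, under which CLWY show LPRE to be efficient, one may take $W_n=\log n$. Then $h(\log n)^2\to0$ suffices.

The proof changes one error at a time, in the spirit of El Karoui et al. (2013). As in Lei et al. (2018), symmetry supplies the centering. The control of curvature is of the kind used by Bach (2010).

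We first modify the score away from the origin. With $[x]$ denoting $x$ clipped to $[-1,1]$, let
$$g(z,x)=1+\{\cosh(z-[x])-1\}e^{-(|x|-1)_+},\qquad\psi(z,x)=\sinh z-\int_0^xg(z,x')\,dx'.$$
Then $1\le g\le3\cosh z$, the function $\log g$ is 1-Lipschitz in $x$, and
$$|\psi(z,x)+x-\sinh z|\le3\min(|x|,2)\cosh z.\tag{2.3}$$
By strong convexity, $H\psi(\xi,u)=0$ has a unique solution $u=u(\xi)\in\mathcal V$, and it is odd in $\xi$. Since $\psi(z,x)=\sinh(z-x)$ for $|x|\le1$, we have $u=\hat u$ whenever $\|u\|_\infty\le1$.

Let $G$ be diagonal with entries $G_k=g(\xi_k,u_k)$, and let $y=y(\xi)\in\mathcal V$ solve $HGy=v$. Given a number $z$, let $\xi^j$ be $\xi$ with its $j$th entry replaced by $z$. Put
$$J=\{j:|\xi_j|\le|z|\},\qquad c=14\cosh z,\qquad d^j=u(\xi^j)-u(\xi),$$
$$\zeta_j=\psi(z,u_j+d^j_j)-\psi(\xi_j,u_j+d^j_j),\qquad R_j=v^\top d^j-\zeta_jy_j.$$
By (2.3), $|\zeta_j|\le c$ for $j\in J$.

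**Lemma 1.** *Suppose $3hc\le1$ and $\|v\|=1$. For every $\xi\in\mathbb R^n$,*
$$\max_{j\in J}\|d^j\|_\infty\le hc,\qquad\Gamma:=\max_k\sum_{j\in J}(d^j_k)^2\le4hc^2,$$
$$\sum_{j\in J}R_j^2\le8h^2c^4,\qquad\sum_{j\in J}\{y_j(\xi^j)-y_j(\xi)\}^2\le34h^2c^2.$$

*Proof.* Fix $j\in J$ and write $d=d^j$. Let $\bar G$ be diagonal, with $\bar G_k$ the average of $g(\xi_k,\cdot)$ between $u_k$ and $u_k+d_k$. Subtracting the two estimating equations gives $H\bar Gd=\zeta_jH\mathbf 1_j$. By (2.2), $\|d\|^2\le d^\top\bar Gd\le hc^2$, so $\|d\|_\infty\le hc\le1/3$.

The Lipschitz property of $\log g$ now gives $|\bar G_k-G_k|\le G_k|d_k|$ and $d^\top Gd\le2hc^2$. For any $v\in\mathcal V$, not necessarily a unit vector, $v^\top d=y^\top Gd$. Hence $R_j=y^\top(G-\bar G)d$, and by Cauchy–Schwarz
$$R_j^2\le2hc^2\sum_kG_ky_k^2(d_k^j)^2.$$
Summing over $j$ and using (2.2),
$$\sum_{j\in J}R_j^2\le2hc^2\Gamma\|v\|^2,\qquad\sum_{j\in J}(v^\top d^j)^2\le2c^2(1+2h\Gamma)\|v\|^2.$$
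The choice $v=H\mathbf 1_k$ yields $\Gamma\le2hc^2+4h^2c^2\Gamma$. Since $4h^2c^2\le4/9$, we get $\Gamma\le4hc^2$, and the bound on $\sum R_j^2$ follows.

Finally, let $G'$ be the matrix $G$ evaluated at $\xi^j$, and let $x\in\mathcal V$ solve $HG'x=H\mathbf 1_j$. Then $y_j(\xi^j)-y_j=x^\top(G-G')y$ and $x_j=x^\top G'x\le h$. Also $|G_j-G'_j|\le c$, and $|G_k-G'_k|\le2(G_kG'_k)^{1/2}|d_k|$ for $k\ne j$. Therefore
$$|y_j(\xi^j)-y_j|\le hc|y_j|+2h^{1/2}\Big\{\sum_kG_ky_k^2(d^j_k)^2\Big\}^{1/2}.$$
The squares sum to at most $2h^2c^2+8h\Gamma\le34h^2c^2$. ∎

*Proof of Theorem 1.* Replace $\xi_i$ by 0 when $\cosh\xi_i>W_n$. This preserves symmetry and changes the sample with probability $o(1)$. Let $z$ be an independent copy of the truncated error. Lemma 1 then applies for large $n$, with $c\le14W_n$ and $E(c^2)=O(1)$. Below, $C$ denotes constants depending only on the law of $\epsilon$.

*Fitted values.* By oddness, $E(u_k)=0$. Consider the martingale $E(u_k\mid\mathcal F_j)$, where $\mathcal F_j$ is generated by $\xi_1,\dots,\xi_j$. Its increments are bounded by $14hW_n$. Because $\xi_j$ and $z$ are exchangeable, its conditional variances are at most $E(A_j\mid\mathcal F_{j-1})$, where
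$$A_j=E\{(d^j_k)^2I(j\in J)\mid\xi\},\qquad\sum_jA_j\le Ch.$$
For nonnegative $A_j$ and $\rho\ge1$, one has $\|\sum_jE(A_j\mid\mathcal F_{j-1})\|_{L^\rho}\le\rho\|\sum_jA_j\|_{L^\rho}$ (Garsia, 1973). Taking $\rho=2\log n$ shows that the predictable variation exceeds $Ch\log n$ with probability at most $n^{-2}$.

A centered martingale with increments bounded by $b$ reaches $x>0$ while its predictable variation is at most $V$ with probability at most $\exp[-x^2/\{2(V+bx)\}]$ (Freedman, 1975). Thus, for $0<x\le1$,
$$P(|u_k|\ge x)\le n^{-2}+2\exp\{-x^2/(ChW_n)\}=o(n^{-1})$$
uniformly in $k$. Hence $\|u\|_\infty\to0$ in probability, and $u=\hat u$ with probability tending to one.

*The vector $y$.* Let $G^0={\rm diag}(\cosh\xi)$. We have $E\|H(G^0-EG^0)v\|^2\le Ch$, $\ EG^0\to wI$ and $\|G^0v\|=O_P(1)$. Applying (2.2) to $y-v/w$ gives
$$\|y-v/w\|\le\|H(G-wI)v\|/w=o_P(1).\tag{2.4}$$
This holds for any diagonal $G\ge I$ with $\max_k|G_k/G^0_k-1|=o_P(1)$, and in particular for ours. Since $\|y\|\le1$, also $E\|y-v/w\|^2\to0$.

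*Normality.* Let $F(\xi)=v^\top u-v^\top\sinh\xi/w$, which has mean zero. The Efron–Stein inequality (Steele, 1986) and exchangeability give
$$E(F^2)\le E\sum_{j\in J}\{F(\xi^j)-F(\xi)\}^2.$$
Each difference equals
$$\zeta_j(y_j-v_j/w)+(v_j/w)(\zeta_j-\sinh z+\sinh\xi_j)+R_j.$$
By (2.3), the last bracket is at most $c\,\delta_n$ in absolute value, where $\delta_n=\min(\|u\|_\infty+14hW_n,2)$. Since $c$ is independent of $\xi$,
$$E(F^2)\le3E(c^2)\{E\|y-v/w\|^2+E(\delta_n^2)\}+24h^2E(c^4)\to0.$$
Therefore
$$Z_n=v^\top\sinh\xi/w+o_P(1),\tag{2.5}$$
and this holds for the untruncated errors as well. Lindeberg's theorem applies because $\|v\|_\infty^2\le h\to0$.

*Variance estimation.* When $\|u\|_\infty\le1$, the variance ratio in the theorem equals $\sum_jy_j^2\sinh^2(\xi_j-u_j)$. The weighted law of large numbers gives $\sum_jv_j^2\sinh^2\xi_j/w^2\to\tau^2$. By (2.1), it remains to show that
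$$E\sum_j(y_j-v_j/w)^2\cosh^2\xi_j\to0.$$
Fix $b$ with $P(|z|\le b)\ge1/2$ for all $n$. The terms with $|\xi_j|\le b$ contribute $o(1)$ by (2.4). In each remaining term, insert $I(|z|\le|\xi_j|)$ at the cost of a factor 2, and exchange $z$ with $\xi_j$. These terms contribute at most
$$2E\Big[c^2\sum_{j\in J}\{y_j(\xi^j)-v_j/w\}^2\Big]\le4E[c^2\{\|y-v/w\|^2+34h^2c^2\}]\to0.\qquad∎$$

### 2.2 Hypothesis testing

Let $H_0$ impose a fixed number $m$ of linearly independent homogeneous linear constraints on $\beta$. The statistic of CLWY is
$$M_n=\min_{\beta\in H_0}{\rm LPRE}_n(\beta)-\min_\beta{\rm LPRE}_n(\beta).$$

**Theorem 2.** *Under Conditions C1, C2 and $H_0$, $\ M_n\to w\tau^2\chi^2_m$ in distribution.*

*Proof.* Let $\mathcal V_0\subset\mathcal V$ be the null model, and let the columns of $Q$ be an orthonormal basis of $\mathcal V\ominus\mathcal V_0$. The leverages of $\mathcal V_0$ are at most $h$. Its fit $\hat u^0$ therefore also satisfies $\|\hat u^0\|_\infty=o_P(1)$.

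Put $d=\hat u-\hat u^0$, and write $\sinh(\xi-\hat u^0)-\sinh(\xi-\hat u)=\bar Gd$. Here $\bar G\ge I$ is diagonal and $\max_k|\bar G_k/G^0_k-1|=o_P(1)$. Since $\bar Gd\perp\mathcal V_0$, we have $H\bar Gd=Q\lambda$ for some $\lambda\in\mathbb R^m$. Applying (2.4) to each column of $Q$ gives $Q^\top\hat u=Q^\top d=\{I/w+o_P(1)\}\lambda$. Taylor expansion at $\hat u$ now yields
$$M_n=\{1+o_P(1)\}d^\top\bar Gd=\{w+o_P(1)\}\|Q^\top\hat u\|^2,$$
and (2.5) completes the proof. ∎

*Remark 2.* The constant is $w\tau^2=E(\epsilon-1/\epsilon)^2/\{4E(\epsilon)\}$. This agrees with Theorem 5 of CLWY; their Section 2.2 prints the reciprocal.

## 3 Designs on which the estimator fails

We now specify the tail of the errors.

Condition C3. As $t\to\infty$, $\ -\log P(\xi_1>t)\sim\gamma t^\kappa$, where $\gamma>0$ and $1<\kappa<3$.

Put $t_n=(\gamma^{-1}\log n)^{1/\kappa}$, the typical size of the largest log-error. For lognormal errors, $\kappa=2$ and $t_n=\sigma\sqrt{2\log n}$.

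**Theorem 3.** *Assume Conditions C1 and C3. Let $0<\alpha<1$, $\ 0<\delta<(1-\alpha)/2$ and $ne^{-\alpha t_n}\le p=o(n)$. There are $n\times p$ designs containing an intercept, with $h\sim p/n$, and contrasts $a=a_n$ such that*
$$P(|Z_n|\ge e^{\delta t_n})\to1.$$
*If $a^\top\beta_0=0$, the statistic for this true null hypothesis satisfies $P(M_n\ge e^{2\delta t_n})\to1$.*

If instead $\alpha>1$ and $h=O(e^{-\alpha t_n})$, then Condition C2 holds with $W_n=e^{(1+\alpha)t_n/2}$. The two sides therefore match.

**Corollary.** *Assume Conditions C1 and C3, and let $\log(n/p)/t_n\to\alpha>0$. If $\alpha>1$, the conclusions of Theorems 1 and 2 hold on every balanced sequence of designs. If $\alpha<1$, there is a balanced sequence on which $|Z_n|$ and, under the null hypothesis, $M_n$ tend to infinity in probability.*

The proof of Theorem 3 has two stages. We first construct a design with one residual that has an abnormally large exponential moment. We then combine copies of it to produce a bad contrast.

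Write $t=t_n$, and fix $\eta>0$ with $2\delta<1-\alpha-9\eta$. Set
$$q=\lceil e^{(\alpha+\eta)t}\rceil,\qquad s=\lceil t^{(\kappa-1)/2}\rceil,\qquad\Lambda=\lceil4/\eta\rceil,\qquad K=e^{(1-\alpha-9\eta)t}.$$
Let $L$ be the largest multiple of $s$ with $q^L\le n^{1-\eta}$, so that $L\asymp t^{\kappa-1}$. Because $1<\kappa<3$,
$$e^t=n^{o(1)},\qquad q^L=n^{1-\eta-o(1)},\qquad(L+1)2^s=e^{o(t)},\qquad(s+1)^{\Lambda L/s}=e^{o(t)}.\tag{3.1}$$

### 3.1 A design indexed by partial words

Divide $\{1,\dots,L\}$ into consecutive segments of length $s$. A *mask* is either the empty set, or the union of some initial segments, possibly none, with a nonempty subset $S'$ of the next segment.

A *node* is a pair $\nu=(S,x)$, where $S$ is a mask and $x\in\{1,\dots,q\}^S$. Its *level* is $|S|$. Its *parents* are the nodes obtained by deleting one position of $S'$, and it is a *child* of each of them. The node at level 0 is the *root*.

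A node at level $m$ has $k_m$ parents, where $k_0=0$ and $k_1,k_2,\dots$ run cyclically through $1,\dots,s$. A mask at level $m-1$ can be extended to level $m$ in $s-k_m+1$ ways.

The *word design* has an intercept $\mu$ and a parameter $b_\nu$ for each node. Its observations are of three kinds, with the following linear predictors.

- There are $q^L$ *blank* observations, with predictor $\mu$.
- Each node $\nu$ has $q$ *direct* observations, with predictor $\mu+b_\nu$.
- Each node $\nu$ at level $m$ has one *link* observation, with predictor
$$\mu+(\Lambda+k_m)b_\nu-\sum_{\nu'\text{ parent of }\nu}b_{\nu'}.$$

By (3.1), the number of observations is $q^{L+1}e^{o(t)}$. In the coordinates $\mu$ and $\mu+b_\nu$, the blank and direct observations give $\mathbf X^\top\mathbf X\succeq qI$, and every row has squared norm at most $3(\Lambda+s)^2$. The design thus has full rank, and its leverages are at most
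$$3(\Lambda+s)^2/q=o(e^{-\alpha t}).\tag{3.2}$$

The $q^{L+1}$ direct observations at level $L$ are called *terminal*. A terminal observation $j$ belongs to a full word. Call a node *active* for $j$ if it is a restriction of that word. There is one active node per mask, and the parents of active nodes are active. The key property is:
$$\text{an inactive node has at most one active parent.}\tag{3.3}$$
Indeed, any two parents of a node together contain all its letters.

Next we define a vector $f\perp\mathcal V$ that connects $j$ to the root. Let
$$\phi_L=\frac1{\Lambda+s},\qquad\phi_{m-1}=\frac{s-k_m+1}{\Lambda+k_{m-1}}\,\phi_m\quad(1\le m\le L).$$
Put $f_j=1$, and put $f=-\phi_m$ on the link of each active node at level $m$. Set $f=0$ on all other direct and link observations. The recursion says exactly that $f$ is orthogonal to the column of every $b_\nu$.

Summing these orthogonality relations shows that the entries of $f$ on the links add up to $-1/\Lambda$. In particular, $\phi_m\le1$. Put $f=-(1-1/\Lambda)q^{-L}$ on each blank observation, which makes $f$ orthogonal to the intercept too.

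Multiplying out the recursion and using $\binom{\Lambda+s}{s}\le(s+1)^\Lambda$ gives
$$\phi_0=\Lambda^{-1}\binom{\Lambda+s}{s}^{-L/s}=e^{-o(t)}.\tag{3.4}$$

*Remark 3.* With $s=1$ the nodes form a tree, and $\phi_0$ is of order $(\Lambda+1)^{-L}$. For lognormal errors this loses a fixed power of $e^t$. Long segments reduce the loss to (3.4), while (3.3) prevents the signal from leaking into inactive nodes.

### 3.2 Transmission of one large error

**Lemma 2.** *For all large $n$, some observation $i$ of the word design has an LPRE residual with $E\min(\cosh r_i,e^t)>K$.*

The proof compares the fit with an explicit primal and dual pair, a standard device for convex network problems (Rockafellar, 1984).

*Proof.* Suppose that, along a subsequence,
$$E\min(\cosh r_i,e^t)\le K\quad\text{for all }i.\tag{3.5}$$
We show that the link of the root violates (3.5).

*Step 1: planting an error.* Draw the error vector $\xi$. Independently, draw a uniform terminal observation $j$, and a value $z$ from the law of $\xi_1$ conditioned on $\mathcal I=[(1-2\eta)t,t]$. Let $\xi'$ be $\xi$ with $\xi_j$ replaced by $z$.

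By Condition C3, $\pi=P(\xi_1\in\mathcal I)\ge n^{-(1-2\eta)}$ for large $n$, so $q^{L+1}\pi\to\infty$. The density of $\xi'$ relative to $\xi$ is the number of terminal errors in $\mathcal I$ divided by $q^{L+1}\pi$. Its variance tends to zero. Hence the laws of $\xi$ and $\xi'$ are at total variation distance $o(1)$.

Let $\hat u$ and $r$ be the fit and residuals for $\xi$, and let $r'$ be the residuals for $\xi'$.

*Step 2: the background.* Let $\mathcal T$ consist of the direct and link observations of the active nodes, together with the links of their children. Then
$$|\mathcal T|\le(L+1)2^s(1+q+sq)=e^{(\alpha+\eta+o(1))t}.$$
By (3.5), the sum of $\min(\cosh r_i,e^t)$ over $\mathcal T$ has mean at most $e^{(1-8\eta+o(1))t}$.

Moreover $\sum_i\cosh r_i\le\sum_i\cosh\xi_i$, and the terminal observations form a fraction $e^{-o(t)}$ of the design. So $E\cosh r_j\le e^{o(t)}$. By Markov's inequality, with probability tending to one,
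$$\sum_{i\in\mathcal T}\cosh r_i\le e^{(1-7\eta)t},\qquad|r_j|+|\xi_j|\le\eta t.\tag{3.6}$$
Steps 3 and 4 are deterministic on this event, for large $n$.

*Step 3: a trial fit.* For $\theta\in[e^{(1-5\eta)t},e^{2t}]$, define $\bar r$ by
$$\sinh\bar r=\sinh r+\theta f.$$
Then $\sinh\bar r\perp\mathcal V$. On each active link, $|r_i|\le t$ and $|\bar r_i|\le3t$.

Define $d\in\mathcal V$ through its coefficients. Take $\mu=0$, and $b_\nu=0$ at inactive nodes. At the active nodes, starting from the root, choose $b_\nu$ so that $d_i=r_i-\bar r_i$ on the link $i$ of $\nu$. That is,
$$(\Lambda+k_m)b_\nu=r_i-\bar r_i+\sum_{\nu'\text{ parent of }\nu}b_{\nu'}.$$
Induction on the level gives $|b_\nu|\le4t/\Lambda\le\eta t$. The vector $d$ vanishes outside $\mathcal T$. By (3.3), $|d_i|\le\eta t$ on all observations other than the active links.

The quantity $\bar r_j+\hat u_j+d_j$ is continuous in $\theta$. By (3.6), it differs from $\log\theta$ by at most $2\eta t+1$. It is therefore below $\mathcal I$ at the smallest $\theta$ and above $\mathcal I$ at the largest. Choose $\theta$ so that it equals $z$.

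The trial residual vector $r^*=\xi'-\hat u-d$ now agrees with $\bar r$ at $j$ and on every active link. For $i\ne j$, we have $r^*_i=r_i-d_i$.

*Step 4: comparison with the true fit.* Put
$$B(x,y)=\cosh x-\cosh y-(x-y)\sinh y\ge0.$$
We have $r'-r^*\in\mathcal V$, $\ \sinh\bar r\perp\mathcal V$ and $\sum_i\cosh r'_i\le\sum_i\cosh r^*_i$. Consequently
$$\sum_iB(r'_i,\bar r_i)\le\sum_iB(r^*_i,\bar r_i).\tag{3.7}$$
Only two kinds of observation contribute to the right side.

- If $i\in\mathcal T$ is neither $j$ nor an active link, then $\bar r_i=r_i$. By (2.1), the term is $B(r_i-d_i,r_i)\le e^{\eta t}\cosh r_i$.
- If $i$ is blank, then $r_i^*=r_i$. Since $B(x,y)\le(\sinh x-\sinh y)^2$, these terms total at most $\theta^2q^{-L}=o(1)$.

By (3.6), the right side of (3.7) is at most $2e^{(1-6\eta)t}$.

Denote the link of the root by $o$. From (3.4) and (3.6),
$$|\sinh\bar r_o|\ge\theta\phi_0-\cosh r_o\ge e^{(1-5\eta-o(1))t}.$$
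If $|x|\le|y|-1$, then
$$B(x,y)\ge B(|y|-1,|y|)=\int_0^1x'\cosh(|y|-1+x')\,dx'\ge e^{|y|-1}/2.$$
So (3.7) forces $|r'_o|>|\bar r_o|-1$, and hence $\cosh r'_o\ge e^{(1-6\eta)t}$.

This has probability tending to one. By Step 1, so does the event $\cosh r_o\ge e^{(1-6\eta)t}$. Since $e^{(1-6\eta)t}/K\to\infty$, this contradicts (3.5). ∎

### 3.3 From a residual to a contrast

*Proof of Theorem 3.* Let $N=\lceil e^{2t}\rceil$ and $N'=\lceil NK\rceil$. Take $N$ copies of the word design, and in each mark the observation given by Lemma 2. Take also $N'$ intercept-only designs with $q$ observations each, and mark one observation in each.

These $N+N'$ *blocks* have separate parameters. Add one common parameter $\lambda$ to the linear predictor of every marked observation, and call the result a *unit*.

*Leverage and nominal variance.* Project the column of $\lambda$ off the block columns. Within each block the result is a column of that block's residual projection matrix. Its entries are at most 1 in absolute value, and its squared norm is at least $1/2$ per block.

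The unit therefore has full rank, and the diagonal entry of $(\mathbf X^\top\mathbf X)^{-1}$ for $\lambda$ is at most $2/N'$. Adding $\lambda$ raises each leverage by at most $2/N'$. By (3.2), all leverages are $o(e^{-\alpha t})$.

*The estimate of $\lambda$.* Fit block $l$ alone after subtracting $x$ from its marked error, and let $\rho_l(x)$ be the marked residual. We claim that
$$|\rho_l(x)-\rho_l(0)|\le|x|.\tag{3.8}$$
Let $\Delta$ denote the change between the two fits, and let $i$ be the marked observation. The normal equations give $\sum_k(\Delta\sinh r_k)\Delta r_k=-x\,\Delta\sinh r_i$. Every term on the left is nonnegative, and keeping only the term $k=i$ proves (3.8).

The estimation error $\hat x=\hat\lambda-\lambda_0$ solves $\sum_l\sinh\rho_l(\hat x)=0$. Put $S=\sum_l\sinh\rho_l(0)$. Let $T$ and $T'$ be the sums of $\cosh\rho_l(0)$ over the word blocks and the intercept-only blocks, respectively. By (2.1) and (3.8),
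$$|S|\le(e^{|\hat x|}-1)(T+T').\tag{3.9}$$

Apply Chebyshev's inequality to the summands of $T$ truncated at $e^t$. By Lemma 2,
$$P(T<NK/2)\le4e^t/(NK)\to0.$$
In an intercept-only block the residuals are exchangeable, and the fitted criterion is at most its value at the truth. So $E(T')\le wN'$, and $P(T'\le2wN')\ge1/2$. With probability at least $1/2-o(1)$, therefore,
$$T+T'\le9wT,\qquad\sum_l\sinh^2\rho_l(0)\ge\frac{(T-N)^2}N\ge\frac{T^2}{4N}.$$

The $\rho_l(0)$ are independent and symmetric. Given their absolute values, $S$ is a sum with independent random signs, and its fourth moment is at most three times its squared variance. On the event above, the Paley–Zygmund inequality gives $|S|\ge T/(4\sqrt N)$ with conditional probability at least $3/16$. By (3.9), for large $n$,
$$P\{|\hat x|\ge\varepsilon_n\}\ge1/11,\qquad\varepsilon_n=1/(72w\sqrt N).\tag{3.10}$$

*The final design.* Take $\ell=\lceil t\rceil$ separate units, and let $a^\top\beta$ be the sum of their parameters $\lambda$. Their estimation errors are independent and symmetric. By (3.10), the number of them with absolute value at least $\varepsilon_n$ tends to infinity in probability.

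A sum with independent random signs, having $k$ terms of size at least $\varepsilon_n$, falls in $(-\varepsilon_n,\varepsilon_n)$ with probability at most $2^{-k}\binom k{\lfloor k/2\rfloor}$ (Erdős, 1945). Also $a^\top(\mathbf X^\top\mathbf X)^{-1}a\le2\ell/N'$. Hence, with probability tending to one,
$$|Z_n|\ge\frac1{72w}\Big(\frac K{2\ell}\Big)^{1/2}\ge e^{\delta t}.$$

By (3.1), the units use $n^{1-\eta+o(1)}=o(p)$ observations and no more parameters than that. Assign the remaining observations and parameters to a separate one-way layout whose group sizes differ by at most one. This leaves $Z_n$ unchanged and gives $h\sim p/n$. Every block has an intercept, so the constant vector lies in $\mathcal V$, and a change of basis makes it the first column.

Finally, suppose $a^\top\beta_0=0$. The restricted fit $\hat u^0$ is then orthogonal to $v$. Since $\cosh''\ge1$,
$$M_n\ge\|\hat u-\hat u^0\|^2\ge Z_n^2.\qquad∎$$

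## 4 Concluding remarks

Under lognormal errors, the fixed-dimension theory of CLWY extends to all balanced designs up to dimension $n\exp\{-(1+o(1))\sigma\sqrt{2\log n}\}$, and no further. The obstruction belongs to the criterion rather than the model: on the designs of Theorem 3, the standardized LS error is exactly $N(0,\sigma^2)$. It comes from the exponential growth of the LPRE score, so it does not settle Huber's question for bounded scores.

The lower bound is a worst-case asymptotic statement. It does not describe typical designs at moderate sample sizes. It also makes no claim about the ratio of the error to its plug-in standard error on the designs constructed.

Two questions remain. The construction needs both $s$ and $(L/s)\log s$ to be $o(t_n)$, which limits it to $\kappa<3$. We do not know whether it can be extended to lighter tails. In particular, for the efficient density of CLWY, $h(\log n)^2\to0$ is sufficient, and we do not know whether $h\to0$ already is.
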